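\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\text{Cov}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{The Limits of Nongaussianity in Identifying an Earnings Process With Dependent Contemporaneous Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When contemporaneous permanent and transitory income shocks may be dependent, nongaussianity identifies the MA(1) coefficient of transitory income if shocks are known to be independent over time. This paper shows how far that knowledge can be weakened. Let the data be generated by a coefficient other than 0 or 1 and by i.i.d.\ shocks with a normal component and regular tails of Gaussian order, such as any finite mixture of nonsingular normals. If shocks are only known to be independent with mean zero given unrestricted unobserved heterogeneity, then four or more periods identify the coefficient if and only if one of three third moments is nonzero. If shocks are only known to be martingale differences, then the coefficient is never identified. In both failures, one interval of coefficients reproduces the entire distribution of earnings in panels of every length.

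\vspace{0.5cm}
\noindent\textbf{Keywords:} Earnings dynamics, unobserved heterogeneity, martingale differences, nonidentification
\end{abstract}

\pagebreak

\section{Introduction}

This paper studies the earnings dynamics (ED) model with a random walk permanent component and an MA(1) transitory component,
\begin{align}
y_t=\eta_1+\ldots+\eta_t+\xi_t+a\xi_{t-1},\qquad t=1,\ldots,T,\qquad a\notin\{0,1\},
\label{eq:ed}
\end{align}
where $y_t$ is residual log earnings, $\eta_t$ is the permanent shock, $\xi_t$ is the transitory shock, and the individual index is suppressed. The dependence between $\eta_t$ and $\xi_t$ is unrestricted. \citet{bm23} proves that, if shocks of different dates are independent, then $a$ is identified from four periods when $\xi_1$ is nongaussian, and is not identified when the shocks are nonsingular normal. \citet{eb14} give a related set identification result for correlated shocks.

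Much of the literature rejects independence over time, because income risk differs across individuals and responds to past shocks \citep[e.g.,][]{mp04,bs18}. \citet{bm23} describes his model as giving up some of this heterogeneity in return for dependent contemporaneous shocks.

Our goal is to determine whether this trade is necessary. We take data generated by his model and ask which coefficients fit them under weaker assumptions. The shocks are i.i.d.\ and belong to a class that contains all finite mixtures of nonsingular normals, a common specification for earnings \citep[e.g.,][]{gk00}. With unrestricted unobserved heterogeneity, $a$ is identified exactly when
\begin{align}
\big(E[\xi_1^3],\ E[\xi_1^2\eta_1],\ E[\xi_1\eta_1^2]\big)\neq(0,0,0).
\label{eq:skew}
\end{align}
Kurtosis, bimodality and asymmetry in fifth or higher moments cannot replace this condition. With martingale difference shocks, $a$ is not identified for any distribution in the class.

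The closest work on relaxing independence mainly concerns static systems with as many shocks as observables. \citet{mpq22} question independence on the grounds of shared volatility. \citet{mz24} and \citet{jiang25} obtain identification from zero restrictions on higher moments or cumulants. \citet{rsz25} show that pairwise mean independence generically suffices, using cumulants of any one order above two, and they give special nongaussian distributions for which it fails. The ED model has more shocks than observables, and here order three is the only one that delivers identification. Our negative results hold for every distribution in the stated classes, and they match whole distributions rather than a given set of moments.

The sufficiency of \eqref{eq:skew} follows the third-moment argument of \citet{geary42}. The contribution is in the negative results. As in \citet{reiersol50} and \citet{bm21}, we begin by splitting normal components off the shocks. Moving those components is not enough when the shocks are nongaussian. We therefore prove an existence result for mixtures of sums of independent mean-zero vectors, using a separation argument in the manner of \citet{strassen65}.\footnote{This result, Lemma \ref{lma:main}, also applies to the measurement error model $(y_1,y_2)=(a\xi+\eta_1,\xi+\eta_2)$ with $a\neq0$ and independent, regular, mean-zero unobservables. If heterogeneity is allowed as in Assumption \ref{asn:het}, the slope is identified if and only if $E[\xi^3]\ne0$. In that case $a=E[y_1^2y_2]/E[y_1y_2^2]$. Otherwise $E[(y_1-\wt ay_2)y_1y_2]=0$ for all $\wt a$, and the lemma applies with $k=2$.}

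\section{Identification}

This section gives the identification results for \eqref{eq:ed} under two weakenings of independence. Write $U_0=\xi_0$ and $U_t=(\eta_t,\xi_t)$ for $t\geq1$. Call a random vector \emph{regular} if it has a positive continuous density $f$ with
\[
-\log f(x)=I(x)+o(|x|^2)\qquad\text{as }|x|\to\infty,
\]
where the \emph{rate} $I$ is continuous, positive away from the origin, and satisfies $I(\lambda x)=\lambda^2I(x)$ for $\lambda\geq0$. The first assumption describes the shocks that generate the data.

\begin{assumption}\label{asn:dgp}
$U_0,U_1,\ldots$ are mutually independent. Each is the sum of two independent mean-zero vectors, one regular and the other nonsingular normal.
\end{assumption}

Every mean-zero finite mixture of nonsingular normals has this form. Subtracting a small multiple of the identity from each covariance matrix leaves a mixture with covariance matrices $\Sigma_j$ and rate $\min_jx'\Sigma_j^{-1}x/2$. The sum of a bounded vector and an independent nonsingular normal vector, both with mean zero, is another example.

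The next two assumptions are alternative descriptions of what the researcher knows.

\begin{assumption}[Heterogeneity]\label{asn:het}
The shocks are integrable. Conditional on some unobserved type $\theta$, they are independent across dates and have mean zero.
\end{assumption}

\begin{assumption}[Martingale differences]\label{asn:mds}
The shocks are integrable, $E[U_0]=0$, and $E[U_t\mid U_0,\ldots,U_{t-1}]=0$ for $t\geq1$.
\end{assumption}

Assumption \ref{asn:het} says that the model of \citet{bm23} holds for each type, with a common $a$. The type space is unrestricted and, as in his model, the distributions of the shocks may change over time. Assumption \ref{asn:mds} also allows risk to respond to past shocks, as in ARCH models. Each of the three assumptions implies the next.

The \emph{identified set} under Assumption \ref{asn:het} or \ref{asn:mds} consists of all $\wt a\notin\{0,1\}$ which, with some shocks satisfying that assumption, generate the true distribution of $(y_1,\ldots,y_T)$. The coefficient is identified if this set is $\{a\}$.

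\begin{theorem}\label{th:het}
Suppose that the data are generated by \eqref{eq:ed} under Assumption \ref{asn:dgp}, that $U_1,U_2,\ldots$ are identically distributed, and that $T\geq4$. Then $a$ is identified under Assumption \ref{asn:het} if and only if \eqref{eq:skew} holds. If \eqref{eq:skew} fails, the identified set contains an open interval around $a$ that does not depend on $T$.
\end{theorem}

For example, let $\xi_t\sim0.9N(0,1)+0.1N(0,25)$, and let $\eta_t$ be $\xi_t/2$ plus an independent standard normal. The kurtosis of $\xi_t$ exceeds 16. Four periods identify $a$ under independence, but no number of periods does so under heterogeneity.

To see why order three is special, note that heterogeneity forces the expectation of a product of shocks to vanish when some date appears exactly once. Moments of orders two and three therefore separate by date, and those of order two are already known not to identify $a$. Higher orders contain new unknowns, corresponding to $4=2+2$, $5=2+3$, and so on. This count does not produce a probability distribution, and the main work is to show that one exists. The proof cuts earnings growth into independent three-period blocks. It shows that the only local restrictions on a block are on its first and third moments, and then reassembles the blocks with a different coefficient.

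The following theorem states that martingale differences remove the remaining source of identification.

\begin{theorem}\label{th:mds}
Suppose that the data are generated by \eqref{eq:ed} under Assumption \ref{asn:dgp}. For every $T$, the identified set under Assumption \ref{asn:mds} contains an open interval around $a$. If $U_1,U_2,\ldots$ are identically distributed, the interval can be chosen not to depend on $T$.
\end{theorem}

Third moments are now matched by letting the sign of one shock occasionally change the variance of a later one.

In both theorems, the observationally equivalent shocks can be chosen with three further properties. They have finite moments of all orders, every $\wt\xi_t$ is nongaussian, and the shocks up to date $t$ are independent of the shocks from date $t+4$ on. Imposing these properties therefore does not restore identification.

The failure does require the contemporaneous dependence to be unknown. Suppose that Assumption \ref{asn:mds} is combined with finite positive variances and $\cov(\eta_t,\xi_t)=0$. A direct calculation then gives
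\[
a^2\,\cov(y_1,y_2-y_3)-a\,\cov(y_2,y_2-y_4)+\cov(y_2,y_3-y_4)=0,
\]
with $\cov(y_1,y_2-y_3)=aE[\xi_1^2]\neq0$, which leaves at most two values of $a$.

The following lemma shows that Theorem \ref{th:mds} needs some restriction on tails.

\begin{lemma}\label{lma:tail}
Suppose that the data are generated by \eqref{eq:ed} with independent mean-zero $U_0,\ldots,U_T$ and $T\geq4$. Assume that, for some $\nu>1$, $E|\xi_1|^\nu=\infty$ and $E|U_t|^\nu<\infty$ for all $t\neq1$. Then $a$ is identified under Assumption \ref{asn:mds}.
\end{lemma}

\section{Summary}

This paper finds the limits of identification by nongaussianity in the MA(1) earnings model with dependent contemporaneous shocks. For i.i.d.\ shocks satisfying Assumption \ref{asn:dgp}, identification survives unrestricted heterogeneity exactly when a third moment involving the transitory shock is nonzero. It never survives the weakening to martingale differences. The proofs do not give the length of the interval of equivalent coefficients, and they do not cover moving averages of higher order.

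\appendix
\section{Appendix}

Besides standard compactness and separation theorems, we use two classical results.

\begin{theorem}\label{th:classical}
(i) \citep{cramer36}. If a sum of two independent random variables is normal, then each is normal or constant.
(ii) (Hilbert's Nullstellensatz). If a family of polynomials has no common zero in $\mathbb C^k$ other than the origin, then the ideal it generates contains all monomials of sufficiently high degree.
\end{theorem}

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\textbf{Regular vectors.} A positive continuous density $f$ is regular with rate $I$ exactly when, for each small $\lambda>0$,
\[
C_\lambda^{-1}e^{-(1+\lambda)I}\leq f\leq C_\lambda e^{-(1-\lambda)I}.
\]
So independent regular vectors stack into a regular vector whose rate is the sum of their rates.

If $X$ is regular and $A$ is a surjective linear map, then $AX$ is regular with rate $J(w)=\min\{I(x):Ax=w\}$. Indeed, $J$ is a rate because $I$ is continuous, homogeneous and at least $c|x|^2$. The density of $AX$ at $w$ is a constant times the integral of $f$ over $\{Ax=w\}$. It is positive, and continuous by dominated convergence. It is at most $Ce^{-(1-2\lambda)J(w)}$, because the integral of $e^{-\lambda I}$ over $\{Ax=w\}$ is bounded in $w$. For the lower bound, integrate only within unit distance of a minimizer, where $I\leq J(w)+o(|w|^2)$.

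\textbf{Blocks.} Fix $k\geq2$. Let $B=(B_0,B_1,\ldots,B_k)$, where $B_0$ is a $k\times(k-1)$ matrix and $B_1,\ldots,B_k\in\R^k$, and put $\ell(w)=\det(B_0,w)$. Call $B$ \emph{admissible} if $B_1,\ldots,B_k$ is a basis and $\ell(B_j)\neq0$ for all $j\geq1$. This is an open condition.

Say that $S\subseteq\{0,\ldots,k\}$ \emph{spans} if the columns of the $B_i$, $i\in S$, span $\R^k$. For admissible $B$,
\begin{align}
\text{for every $S$, either $S$ or its complement $S^c$ spans.}\label{eq:comp}
\end{align}
This is because the one that contains $0$ either has a second element or has complement $\{1,\ldots,k\}$. Property \eqref{eq:comp} is a version of the complement property in phase retrieval \citep{bce06}.

Let $u_1(w),\ldots,u_k(w)$ be the coordinates of $w$ in the basis $B_1,\ldots,B_k$. Let $N(B)$ be the space spanned by the linear forms and the cubic forms
\[
P_{ij}=\ell\,u_iu_j,\qquad1\leq i<j\leq k.
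\]
A form that vanishes on the column space of every $B_i$ is $\ell$ times a form that vanishes at $B_1,\ldots,B_k$. So the only such quadratic form is zero, and such cubic forms are exactly the linear combinations of the $P_{ij}$. For independent mean-zero $X_0,\ldots,X_k$ with finite third moments, and any cubic form $P$,
\begin{align}
E\Big[P\Big(\sum_iB_iX_i\Big)\Big]=\sum_iE[P(B_iX_i)].\label{eq:add}
\end{align}
In particular, every element of $N(B)$ has expectation zero at such a sum.

Let $\mathcal M(B)$ be the convex set of distributions of $\sum_iB_iX_i$, where $X_0,\ldots,X_k$ are integrable and, conditional on some type, independent with mean zero. The next lemma says that locally $N(B)$ gives the only restrictions on $\mathcal M(B)$.

\begin{lemma}\label{lma:main}
Let $B$ be admissible, let $X_0,\ldots,X_k$ be independent and regular with mean zero, and let $p$ be the density of $\sum_iB_iX_i$. There is $\delta\in(0,1)$ with the following property. If $|\wt B-B|<\delta$, and $\wt p$ is a probability density such that
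\[
|\wt p-p|\leq\delta p\qquad\text{and}\qquad\int P\,\wt p=0\quad\text{for all }P\in N(\wt B),
\]
then $\wt p\in\mathcal M(\wt B)$.
\end{lemma}

\textbf{Proof of Lemma \ref{lma:main}:}
Let $f_i$ and $I_i$ be the density and rate of $X_i$. Then $p$ is regular with rate
\[
J(w)=\min\Big\{\sum_iI_i(x_i):\sum_iB_ix_i=w\Big\}.
\]
Suppose the lemma is false. Then there are admissible $B^n\to B$ and probability densities $p_n\notin\mathcal M(B^n)$ such that $\sup|p_n/p-1|\to0$ and $\int Pp_n=0$ for all $P\in N(B^n)$.

Write $B_S^nx=\sum_{i\in S}B_i^nx_i$, and define $B_S$ likewise. If $S$ spans, adding fixed rows turns the $B^n_S$ into square matrices with an invertible limit. A change of variables then gives two facts, uniformly in large $n$.
\begin{itemize}
\item[(a)] The image under $B_S^n$ of Lebesgue measure on $\{|x_i|\leq R,\ i\in S\}$ has a bounded density. It vanishes outside the ball of radius $CR$ and is bounded away from zero on the ball of radius $R/C$.
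\item[(b)] The images under $B_S^n$ of a continuous compactly supported density have a common compact support and converge uniformly to its image under $B_S$. If the density is smooth, the same holds for all derivatives.
\end{itemize}

\emph{Step 1: Separation.} Call a signed measure $\sigma$ \emph{centered} if $\int x\,d\sigma=0$. For a tuple $\theta=(\theta_0,\ldots,\theta_k)$ of probability measures, let $\mu_\theta$ be the image of their product under $B^n$. Fix $n$, and let $\mathcal H$ be the convex hull of the $\mu_\theta$ with all $\theta_i$ centered and compactly supported. Give the signed measures with finite second moments the weak topology generated by the continuous functions of at most quadratic growth.

Every probability measure $\mu$ in the closure of $\mathcal H$ belongs to $\mathcal M(B^n)$. To see this, write $\mu$ as the limit in distribution of a sequence $\int\mu_\theta\,\Pi_j(d\theta)\in\mathcal H$ with bounded second moments. Put $V(\theta)=\sum_i\int|x|^2d\theta_i$. Each $B_i^n$ is injective, so $\int Vd\Pi_j\leq C$. The set of centered tuples with $V\leq K$ is weakly compact, since bounded second moments give tightness and preserve means in the limit. By Markov's inequality and Prokhorov's theorem, a subsequence of $\Pi_j$ converges to some $\Pi$ that is carried by centered tuples and has $\int Vd\Pi\leq C$. The map $\theta\mapsto\mu_\theta$ is weakly continuous, so $\mu=\int\mu_\theta\,\Pi(d\theta)\in\mathcal M(B^n)$.

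Hence $p_n$ is outside the closure of $\mathcal H$. By the Hahn--Banach theorem, after subtracting a constant, there is a continuous $h_n$ of at most quadratic growth such that $\int h_np_n<0$ and
\begin{align}
H_n(\sigma):=\int h_n\Big(\sum_iB_i^nx_i\Big)\prod_i\sigma_i(dx_i)\geq0\label{eq:pos}
\end{align}
for all positive, centered, compactly supported $\sigma_0,\ldots,\sigma_k$.

Adding an element of $N(B^n)$ to $h_n$ changes neither inequality. So, allowing cubic growth, we may assume that
\begin{align}
\int_{|w|\leq1}h_nP\,dw=0\quad\text{for all }P\in N(B^n),\qquad\int|h_n|\,p=1.\label{eq:norm}
\end{align}
The sequence $h_n$ is then bounded in $L^1$ on each compact set. With $h_n^-=\max(-h_n,0)$, the uniform convergence of $p_n/p$ gives
\begin{align}
\limsup_n\int h_np\leq0,\qquad\liminf_n\int h_n^-p\geq\frac12.\label{eq:half}
\end{align}
We will contradict \eqref{eq:half} by showing that $\int h_n^-p\to0$ along a subsequence.

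\emph{Step 2: Tails.} We show that
\begin{align}
\lim_{R\to\infty}\limsup_n\int_{|w|>R}h_n^-p=0.\label{eq:tail}
\end{align}
Fix a unit vector $w^0$. Let $x^0$ attain the minimum defining $J(w^0)$, and let $S=\{i:x_i^0\neq0\}$. Then $S$ spans. Otherwise \eqref{eq:comp} would give $w^0=\sum_{i\notin S}B_iz_i$. Using $(1-\lambda)x_i^0$ for $i\in S$ and $\lambda z_i$ for $i\notin S$ would then cost $(1-\lambda)^2J(w^0)+O(\lambda^2)$, which is less than $J(w^0)$ for small $\lambda>0$.

For every proper subset $A$ of $S$, including the empty set,
\[
J\Big(\sum_{i\in A}B_ix_i^0\Big)\leq\sum_{i\in A}I_i(x_i^0)<J(w^0).
\]
Choose a linear right inverse $L=(L_i)_{i\in S}$ of $B_S$ with $L_iw^0=x_i^0$. Then $L^n=L(B_S^nL)^{-1}$ is a right inverse of $B_S^n$ and converges to $L$. Put $w_A^n=\sum_{i\in A}B_i^nL_i^nw$. By continuity and homogeneity, there is an open cone $\Gamma$ containing $w^0$ such that, for large $n$,
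\begin{align}
J(w_A^n)\leq J(w)-c|w|^2\qquad\text{for all }w\in\Gamma,\ A\subsetneq S.\label{eq:gain}
\end{align}

Let $b_x$ be the positive measure with density $C(|x|-x'z)$ on $\{|z|\leq1\}$. The constant, which depends only on the dimension, is chosen so that $\int z\,db_x=-x$. Writing $\delta_x$ for a point mass, apply \eqref{eq:pos} with $\sigma_i=\delta_{x_i}+b_{x_i}$ for $i\in S$ and $\sigma_i=\delta_0$ otherwise. Expanding the product gives
\[
h_n^-(B_S^nx)\leq C(1+|x|)^{k+1}\sum_{A\subsetneq S}\int_{|z_i|\leq1,\ i\in S\setminus A}\Big|h_n\Big(\sum_{i\in A}B_i^nx_i+\sum_{i\in S\setminus A}B_i^nz_i\Big)\Big|\,dz.
\]
Integrate over $\{|x_i-L_i^nw|\leq1,\ i\in S\}$ and use (a) on both sides:
\[
\int_{|v-w|\leq1/C}h_n^-(v)\,dv\leq C(1+|w|)^{k+1}\sum_{A\subsetneq S}\int_{|v-w_A^n|\leq C}|h_n(v)|\,dv.
\]
By \eqref{eq:norm}, each integral on the right is at most the supremum of $1/p$ over its domain. This is at most $\exp\{J(w_A^n)+o(|w|^2)\}$, uniformly in large $n$. On the domain of the left integral, $p\leq\exp\{-J(w)+o(|w|^2)\}$. So \eqref{eq:gain} gives
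\[
\int_{|v-w|\leq1/C}h_n^-(v)p(v)\,dv\leq Ce^{-c|w|^2}\qquad\text{for }w\in\Gamma\text{ and large }n.
\]
Finitely many such cones cover the unit sphere. Integrating over $|w|>R-1$ proves \eqref{eq:tail}.

\emph{Step 3: The inequalities become equalities.} We show that
\begin{align}
H_n(\sigma)\to0\quad\text{for all centered signed $\sigma_i$ with bounded, compactly supported densities.}\label{eq:zero}
\end{align}
First, if all the measures $\tau_i\pm\sigma_i$ are positive, centered and compactly supported, then
\begin{align}
|H_n(\sigma)|\leq H_n(\tau).\label{eq:dom}
\end{align}
Indeed, average the nonnegative numbers $H_n((\tau_i+s_i\sigma_i)_i)$ over all signs with $\prod_is_i=1$. The result is $H_n(\tau)+H_n(\sigma)$. Averaging over $\prod_is_i=-1$ gives $H_n(\tau)-H_n(\sigma)$.

Next we truncate $f_i$ while keeping it centered. Consider the continuous compactly supported functions $\chi$ with $0\leq\chi\leq1$ and $\chi=1$ on $\{|x|\leq R\}$. The vectors $\int x\chi f_i$ form a convex set. For any unit vector $z$, taking $\chi$ close to the indicator of $\{z'x\geq-R\}$ makes $z'\int x\chi f_i>0$, because $f_i$ is positive and centered. So this convex set contains the origin. Choose $\chi$ accordingly and put $f_i^R=\chi f_i$.

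Let $p^R$ be the image of $\prod_if_i^R$ under $B$. Then $0\leq p^R\leq p$. Also $p^R\to p$ uniformly as $R\to\infty$, because $\prod_if_i\leq Ce^{-c|x|^2}$. By (b) and \eqref{eq:half}, for any $R'$,
\begin{align*}
\limsup_nH_n(f^R)=\limsup_n\int h_np^R&\leq\limsup_n\int h_n^-(p-p^R)\\
&\leq\sup_{|w|\leq R'}\Big(1-\frac{p^R}{p}\Big)+\limsup_n\int_{|w|>R'}h_n^-p.
\end{align*}
Let $R\to\infty$ and then $R'\to\infty$. By \eqref{eq:tail}, $\limsup_nH_n(f^R)\to0$ as $R\to\infty$.

For $\sigma$ as in \eqref{eq:zero}, there is one constant $K$ such that $|\sigma_i|\leq Kf_i^R$ for all large $R$. Then \eqref{eq:dom} gives $|H_n(\sigma)|\leq K^{k+1}H_n(f^R)$, which proves \eqref{eq:zero}.

\emph{Step 4: Compactness.} Let $\rho_i$ be a smooth, even, compactly supported probability density on the space of $x_i$. For each $S$, let $\pi_S^n$ be the image under $B^n$ of the even signed measure
\[
\prod_{i\in S}(\delta_0-\rho_i)\times\prod_{i\notin S}\rho_i.
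\]
Since $\sum_S\pi_S^n=\delta_0$, we have $h_n=\sum_Sh_n*\pi_S^n$.

Suppose that $S$ spans. Apply \eqref{eq:dom} with $\sigma_i=\tau_i=\rho_i$ for $i\notin S$, and
\[
\sigma_i=\delta_{x_i}*(\delta_0-\rho_i),\qquad\tau_i=(\delta_{x_i}+\delta_{-x_i})*(\delta_0+\rho_i),\qquad i\in S.
\]
All these measures are centered, and $H_n(\sigma)=(h_n*\pi_S^n)(B_S^nx)$. Integrating over $x$ gives
\[
\int_{|x_i|\leq R,\ i\in S}\big|(h_n*\pi_S^n)(B_S^nx)\big|\,dx\leq H_n(\bar\tau),
\]
where $\bar\tau_i=2\cdot1_{\{|x|\leq R\}}*(\delta_0+\rho_i)$ for $i\in S$ and $\bar\tau_i=\rho_i$ otherwise. The right side tends to zero by \eqref{eq:zero}. As $R$ is arbitrary, (a) shows that $h_n*\pi_S^n\to0$ in $L^1$ on compact sets.

Suppose that $S$ does not span. Then $S^c$ spans by \eqref{eq:comp}. By (b), applied to $\prod_{i\notin S}\rho_i$, the measure $\pi_S^n$ has a smooth density whose support and derivatives are bounded uniformly in large $n$. So $h_n*\pi_S^n$ and each of its derivatives are bounded on compact sets, uniformly in large $n$.

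By the Arzel\`a--Ascoli theorem, a subsequence of $h_n$ therefore converges in $L^1$ on compact sets to a smooth function $h$.

\emph{Step 5: The limit is zero.} Put $G(x)=h(\sum_iB_ix_i)$. By \eqref{eq:zero} and (b), $\int G\prod_i\sigma_i=0$ for all smooth, centered, compactly supported $\sigma_i$.

Let $D_i$ be a partial derivative in $x_i$ whose order is either zero or at least two. Let $S$ be the set of $i$ for which the order is positive. For $i\in S$, take $\sigma_i$ to be $D_i$ applied to a rescaled copy of $\rho_i$ located at $x_i$. For $i\notin S$, take a rescaled copy of $\rho_i$ located at the origin. These are centered. Letting the scale tend to zero gives
\begin{align}
D_0\cdots D_kG(x)=0\qquad\text{whenever }x_i=0\text{ for all }i\notin S.\label{eq:pde}
\end{align}

Identify a constant-coefficient differential operator on $\R^k$ with its symbol, a polynomial in $z$. When $S$ spans, \eqref{eq:pde} is a differential equation for $h$ on all of $\R^k$. In particular, $h$ is annihilated by the operators with symbols
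\[
\prod_{j=1}^k(B_j'z)^2\qquad\text{and}\qquad(v'z)^2(B_j'z)^2,\quad v\text{ a column of }B_0,\ j\geq1.
\]
These have no common complex zero $z\neq0$. At such a zero some $B_j'z\neq0$, so $B_0'z=0$. Then $z$ is a nonzero multiple of the coefficient vector of $\ell$, so every $B_j'z\neq0$, and the first symbol does not vanish. By Theorem \ref{th:classical}(ii), all derivatives of $h$ of sufficiently high order vanish. Hence $h$ is a polynomial.

Let $\mathcal A$ be the algebra generated by the constants and by the quadratic and cubic forms in $B_i'z$, for each $i$ separately. By \eqref{eq:pde} at $x=0$, we have $Dh(0)=0$ for all $D\in\mathcal A$.

The quadratic generators span all quadratic symbols. This follows by duality, because no nonzero quadratic form in $w$ vanishes on the column space of every $B_i$. So $\mathcal A$ contains all forms of even degree. Now use $(B_0'z,B_1'z)$ as coordinates. A monomial of odd degree at least five has three factors from $B_0'z$ or three from $B_1'z$, and the rest of it has even degree. So it also belongs to $\mathcal A$.

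Thus $h$ is the sum of a linear form and a cubic form. The cubic generators show that the cubic form vanishes on the column space of every $B_i$. Hence $h\in N(B)$. The forms $P_{ij}$ depend continuously on $B$, so \eqref{eq:norm} implies that $h$ is orthogonal to $N(B)$ on the unit ball. Therefore $h=0$. Together with \eqref{eq:tail}, this gives $\int h_n^-p\to0$ along the subsequence, contradicting \eqref{eq:half}.\hfill$\square$

\vspace{0.2cm}

\textbf{Proof of Theorem \ref{th:het}:}
Put $\varepsilon_t=\eta_t+\xi_t$, $m_t=-a\xi_t$ and $r=(1-a)/a\notin\{0,-1\}$. With $d_1=y_1$ and $d_t=y_t-y_{t-1}$, model \eqref{eq:ed} becomes
\begin{align}
d_1=\varepsilon_1-m_0,\qquad d_t=\varepsilon_t+rm_{t-1}+m_{t-2},\quad t\geq2.\label{eq:diff}
\end{align}
The map $(\eta_t,\xi_t)\mapsto(\varepsilon_t,m_t)$ is linear and invertible, so it preserves all three assumptions. Since $a=1/(1+r)$, it is enough to study $r$.

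\emph{Sufficiency.} Consider any model that satisfies Assumption \ref{asn:het} and generates the data. The contribution of $U_t$ to $d=(d_1,\ldots,d_T)$ equals $E[d\mid U_t]$, so it has finite third moments. A product of three contributions has mean zero unless all have the same date. Put $\alpha_t=E[\varepsilon_t^2m_t]$, $\beta_t=E[\varepsilon_tm_t^2]$ and $\gamma_t=E[m_t^3]$. Then \eqref{eq:diff} gives
\begin{align*}
E[d_t^2d_{t+2}]&=\alpha_t,&E[d_td_{t+2}^2]&=\beta_t,\qquad t=1,2,\\
E[d_1d_2d_3]&=r\beta_1,&E[d_1^2d_2+d_1d_2^2]&=r\alpha_1+r^2\beta_1,\\
E[d_2d_3^2]&=r\gamma_1+r^2\beta_2,&E[d_2^2d_3]&=r^2\gamma_1+r\alpha_2.
\end{align*}
Let $\alpha,\beta,\gamma$ be the true values, which do not depend on $t\geq1$. Condition \eqref{eq:skew} is equivalent to $(\alpha,\beta,\gamma)\neq0$. By the first line, every such model has $\alpha_1=\alpha_2=\alpha$ and $\beta_1=\beta_2=\beta$. Hence every such model has
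\[
r=\begin{cases}
E[d_1d_2d_3]/\beta&\text{if }\beta\neq0,\\
E[d_1^2d_2+d_1d_2^2]/\alpha&\text{if }\beta=0,\ \alpha\neq0,\\
E[d_2^2d_3]/E[d_2d_3^2]&\text{if }\alpha=\beta=0,\ \gamma\neq0.
\end{cases}
\]
The last denominator is nonzero because it equals $r\gamma$ in the true model.

\emph{Necessity.} We first decompose the true process. By Assumption \ref{asn:dgp}, we may write
\[
m_0=Z_0+\zeta_{0,1},\qquad(\varepsilon_t,m_t)'=Z_t+(\zeta_{t,2}+\zeta_{t,3},\ \zeta_{t,1})',\quad t\geq1,
\]
where all the $Z_t$ and $\zeta_{t,j}$ are independent with mean zero, and the $\zeta_{t,j}$ are normal with a common small positive variance. Each $Z_t$ is regular, being the sum of a regular vector and what remains of the normal component. We call $t$ the \emph{date} of $Z_t$ and $\zeta_{t,j}$.

For $t\geq1$, define the block
\begin{align}
W_t=\underbrace{\begin{pmatrix}1&0\\0&r\\0&1\end{pmatrix}}_{B_0}Z_t
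+\underbrace{\begin{pmatrix}r_t\\1\\0\end{pmatrix}}_{B_1}\zeta_{t-1,1}
+\underbrace{\begin{pmatrix}0\\1\\0\end{pmatrix}}_{B_2}\zeta_{t+1,2}
+\underbrace{\begin{pmatrix}0\\0\\1\end{pmatrix}}_{B_3}\zeta_{t+2,3},\label{eq:block}
\end{align}
where $r_1=-1$ and $r_t=r$ for $t\geq2$. By \eqref{eq:diff}, the sequence $(d_1,d_2,\ldots)$ is obtained by adding each $W_t$ to coordinates $t,t+1,t+2$ of
\begin{align}
(\zeta_{1,2}+\zeta_{1,3}-Z_0,\ \ \zeta_{2,3}+Z_0,\ \ 0,\ \ 0,\ldots).\label{eq:rest}
\end{align}
The blocks and \eqref{eq:rest} are mutually independent. The matrix $B$ is admissible, because $r_t\neq0$, $r\neq0$, and $\ell(w)$ is proportional to $w_2-rw_3$.

Let $p$ be the density of $W_t$, and let $\wt B$ be $B$ with $r$ replaced by $\wt r$. Suppose that \eqref{eq:skew} fails. The third moments of $Z_t$ equal those of $(\varepsilon_t,m_t)$, and all of them except possibly $E[\varepsilon_t^3]$ are zero. By \eqref{eq:add}, every cubic form $P\in N(\wt B)$ satisfies
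\[
\int Pp=E[P(B_0Z_t)]=E[\varepsilon_t^3]\,P(1,0,0)=0,
\]
because $(1,0,0)'$ is a column of $\wt B_0$. Linear forms also integrate to zero. By Lemma \ref{lma:main}, $p\in\mathcal M(\wt B)$ for all $\wt r$ near $r$. There are only two distinct pairs $(B,p)$, one for $t=1$ and one for $t\geq2$. So a single interval of $\wt r$ works for all blocks.

Fix $\wt r\notin\{0,-1\}$ in this interval. Independently for each $t\geq1$, draw a type $\theta_t$ and components
\begin{align}
\wt\zeta_{t-1,1},\quad\wt Z_t,\quad\wt\zeta_{t+1,2},\quad\wt\zeta_{t+2,3}\label{eq:new}
\end{align}
that are independent with mean zero given $\theta_t$, and whose combination $\wt W_t$ under $\wt B$ has density $p$. The four variables in \eqref{eq:rest} are kept unchanged and independent of these draws. Define
\[
\wt m_0=Z_0+\wt\zeta_{0,1},\qquad(\wt\varepsilon_t,\wt m_t)'=\wt Z_t+(\wt\zeta_{t,2}+\wt\zeta_{t,3},\ \wt\zeta_{t,1})'.
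\]
Given $\theta=(\theta_1,\theta_2,\ldots)$, all components are independent with mean zero, so Assumption \ref{asn:het} holds. With coefficient $\wt r$, these shocks generate the sum of \eqref{eq:rest} and the blocks $\wt W_t$. This has the distribution of the whole sequence $(d_1,d_2,\ldots)$. So $\wt a=1/(1+\wt r)$ is in the identified set for every $T$.\hfill$\square$

\vspace{0.2cm}

\textbf{Proof of Theorem \ref{th:mds}:}
If the shocks are not identically distributed, replace those after date $T$ by i.i.d.\ standard normal vectors, which does not affect the data. In either case the decomposition \eqref{eq:block}--\eqref{eq:rest} applies, with finitely many distinct pairs $(B,p)$. In the identically distributed case these pairs do not depend on $T$.

Fix one pair, and let $\wt P_{ij}$ be the cubic forms associated with $\wt B$. The numbers $e_{ij}=\int\wt P_{ij}p$ need not be zero, but they tend to zero as $\wt r\to r$. We remove them with a small mixture component.

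Let $s_1,s_2$ be uniform on $\{-1,1\}$ and let $V_1,V_2,V_3$ be uniform on $[-1,1]$, all independent. For $1\leq i<j\leq3$ and a fixed sign $\kappa_{ij}$, put
\[
X_0=0,\qquad X_i=V_i+s_1,\qquad X_j=V_j+1\{s_1=\kappa_{ij}\}s_2,\qquad X_l=V_l,
\]
where $l$ is the remaining index. These are martingale differences in the order $X_1,X_0,X_2,X_3$, which is the order of the dates in \eqref{eq:new}. Let $g_{ij}$ be the density of $\wt B_1X_1+\wt B_2X_2+\wt B_3X_3$. It is bounded and has bounded support, uniformly for $\wt r$ near $r$.

The variables $V_1,V_2,V_3$ do not affect third moments. Omitting them gives
\[
\int\wt P_{ij}\,g_{ij}=\tfrac12\kappa_{ij}\,\wt\ell(\wt B_j),\qquad\int\wt P_{i'j'}\,g_{ij}=0\quad\text{for }(i',j')\neq(i,j).
\]
Put $\omega_{ij}=2|e_{ij}/\wt\ell(\wt B_j)|$, and choose $\kappa_{ij}$ so that $\omega_{ij}\int\wt P_{ij}g_{ij}=e_{ij}$. Then
\[
\wt p=\frac{p-\sum_{i<j}\omega_{ij}g_{ij}}{1-\sum_{i<j}\omega_{ij}}
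\]
has total mass one and integrates every element of $N(\wt B)$ to zero. Since $p$ is bounded away from zero on compact sets, $\wt p/p\to1$ uniformly as $\wt r\to r$. By Lemma \ref{lma:main}, $\wt p\in\mathcal M(\wt B)$ for all $\wt r$ near $r$.

Thus $p$ is a mixture of $\wt p$ and the $g_{ij}$. Each of these is generated under $\wt B$ by components that are martingale differences in date order, and mixing preserves this property. Draw such components \eqref{eq:new} independently for each block, and define the shocks as in the proof of Theorem \ref{th:het}. They generate the true distribution of earnings.

Consider any component with date $t$. The components with earlier dates either precede it in its block or are independent of that block. So it has mean zero given all of them. The same holds for the variables in \eqref{eq:rest}. Hence Assumption \ref{asn:mds} holds, which proves the theorem.

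It remains to verify the three further properties stated after Theorem \ref{th:mds}. The argument also covers Theorem \ref{th:het}, where all $\omega_{ij}=0$.

First, each component in \eqref{eq:new}, multiplied by its injective matrix $\wt B_i$, is a difference of conditional expectations of $\wt W_t$. So it has finite moments of all orders.

Second, the shock of date $t$ involves only blocks $t-2,\ldots,t+1$ and the variables of date $t$ in \eqref{eq:rest}. So the shocks up to date $t$ are independent of those from date $t+4$ on.

Third, let $g$ be the density of $\sum_i\wt B_iX_i$ for independent $X_i$, with $X_1$ uniform on $\{-1,1\}$ and the others uniform on centered unit cubes. It belongs to $\mathcal M(\wt B)$, and it is bounded with bounded support, uniformly for $\wt r$ near $r$. For a small fixed $\omega>0$ and all $\wt r$ near $r$, Lemma \ref{lma:main} also applies to $(\wt p-\omega g)/(1-\omega)$. We may therefore give $g$ positive weight in every block. Then $\wt\zeta_{t,1}$ has atoms at $\pm1$. It is an independent summand of $\wt m_t$, so Theorem \ref{th:classical}(i) shows that $\wt\xi_t=-\wt m_t/\wt a$ is nongaussian.\hfill$\square$

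\vspace{0.2cm}

\textbf{Proof of Lemma \ref{lma:tail}:}
By \eqref{eq:diff}, $d_2-rd_3$ and $d_4$ do not involve $U_1$, so they are in $L^\nu$. Also $d_3\notin L^\nu$. Suppose that a model with $\wt r\neq r$ satisfies Assumption \ref{asn:mds} and generates the data. In that model,
\begin{align*}
d_2-rd_3&=\wt m_0+(\wt r-r)\wt m_1+(\wt\varepsilon_2-r\wt r\wt m_2)-r\wt\varepsilon_3,\\
d_4&=\wt m_2+\wt r\wt m_3+\wt\varepsilon_4.
\end{align*}
In each line the terms on the right are martingale differences, and so are differences of conditional expectations of the left side. By Jensen's inequality they are in $L^\nu$. Since $\wt r\neq r$ and $r\neq0$, this gives $\wt m_1,\wt m_2,\wt\varepsilon_3\in L^\nu$. Then $d_3=\wt\varepsilon_3+\wt r\wt m_2+\wt m_1\in L^\nu$, a contradiction.\hfill$\square$

\end{document}
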